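# Continuous-Time Hopfield Nets with Saturated-Linear Units Compute PSPACE/poly in Constant Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that polynomial size continuous-time Hopfield nets, with saturated-linear units and symmetric weights from $\{-1,0,1\}$, recognize every language in PSPACE/poly in constant time. Allowing polynomial time and polynomially bounded asymmetric real weights adds nothing. The source of this power is the corner in the activation function. With polynomially bounded weights and time, symmetric nets compute exactly PSPACE/poly for every rational piecewise polynomial sigmoid that has a corner. If the sigmoid has no corner, they can be simulated by circuits of quasipolynomial size, and with the logistic sigmoid they compute exactly P/poly. The model is noise-free, and the PSPACE/poly constructions use exponentially small signals.

## 1 Introduction

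We study Boolean function computation by the continuous-time networks of Hopfield (1984). An input string is placed in the initial states of some of the units, the net relaxes according to its differential equation, and the answer is read from an output unit. There is one net for each input length. Hopfield and Tank (1985) reported that such nets find good solutions to hard optimization problems within a few time constants of a single unit. We ask what can be computed exactly in that time.

In discrete time the picture is well understood. Orponen (1996) proved that polynomial size symmetric threshold nets compute PSPACE/poly, but only P/poly when their integer weights are polynomially bounded. The reason for the drop is that every state change consumes a fixed amount of energy. He posed the problem of defining complexity for the continuous-time model and characterizing its power.

The strongest result on this problem that we know of is due to Šíma and Orponen (2003). They simulate a convergent discrete net of $n$ units by a symmetric continuous-time net of $18n+7$ saturated-linear units, in time proportional to the number of discrete steps. This yields PSPACE/poly in *exponential* time. Results on neighboring models suggest that polynomial time should yield only P/poly. Siegelmann and Sontag (1994) obtained this class for fixed analog nets in discrete time. Bournez *et al.* (2017) proved that fixed polynomial differential equations, restricted to trajectories of polynomial length, characterize P.

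In this paper we prove that, on the contrary, saturated-linear Hopfield nets compute all of PSPACE/poly in *constant* time, even when their weights are restricted to $\{-1,0,1\}$. The nets are just signed graphs. They start from a binary state, and from time 2 on all their activations are binary and constant. We also determine which sigmoids have this power, when weights and time are polynomially bounded:

| Activation function | Languages recognized, by symmetric or by general nets |
|---|---|
| Piecewise polynomial sigmoid with a corner | exactly PSPACE/poly |
| Piecewise polynomial sigmoid without a corner | at least P/poly, at most circuit size $2^{O(\log^3 n)}$ |
| Logistic sigmoid | exactly P/poly |

The closest earlier work in technique is that of Kawamura (2010), who showed that a Lipschitz differential equation with a polynomial time computable right-hand side can have a PSPACE-complete solution. We borrow his method of evaluating quantifiers by adding up truth values and later subtracting them again. His right-hand side, however, extracts the digits of the time variable and evaluates a Boolean formula instantaneously. A net has no such facility: it applies one scalar nonlinearity between successive integrations, and in a symmetric net every connection also acts backwards.

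Section 3 deals with the first difficulty, using a feedforward cascade of ideal comparators and integrators. Section 4 deals with the second, by running the cascade in an exponentially short time window that the net itself creates. Section 5 treats the other activation functions.

## 2 Preliminaries

A *net* has units $1,\dots,p$, real weights $w_{ij}$ and thresholds $h_i$, a list of $n$ input units, one output unit, and a set of initially active noninput units. It is a *Hopfield net* if $w_{ij}=w_{ji}$. Its *weight* is
$$B=p+\sum_{i,j}|w_{ij}|+\sum_i|h_i|.$$
On input $x\in\{0,1\}^n$, the input units start in states $x_1,\dots,x_n$, the initially active units in state 1, and all others in state 0. The states then obey
$$\dot y_i=-y_i+\sigma(\xi_i),\qquad \xi_i=\sum_j w_{ij}y_j-h_i, \tag{1}$$
where $\sigma:\mathbb R\to[0,1]$ is a Lipschitz function. We call $\xi_i$ the *excitation* and $\sigma(\xi_i)$ the *activation* of unit $i$. This is the form used by Šíma and Orponen (2003). The excitations satisfy Hopfield's equation $\dot\xi=-\xi+W\sigma(\xi)-h$.

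The solution of (1) is unique, stays in $[0,1]^p$, and satisfies $-y_i\le\dot y_i\le1$. A convenient way to specify a Hopfield net is to give a quadratic polynomial $Q(y)$ and put $\xi_i=\partial Q/\partial y_i$.

A *spline sigmoid* is a continuous nondecreasing function that equals 0 on a left half-line and 1 on a right half-line, and consists of finitely many polynomial pieces with rational coefficients and knots. A *corner* is a point where its one-sided derivatives differ. The main example is the saturated-linear function
$$\operatorname{sat}(u)=\min(1,\max(0,u)).$$
The *logistic* function is $1/(1+e^{-u})$. We write $u_+=\max(u,0)$, and $[\,\cdot\,]$ for the truth value of a condition. We also put $H(u)=[u>0]$.

A net *recognizes* $L\cap\{0,1\}^n$ *in time* $T$ if, for every input $x$ and all $t\ge T$, its output state is within $1/3$ of $[x\in L]$. It *halts* by time $T$ if each activation is constantly 0 or constantly 1 on $[T,\infty)$. We consider two classes of languages:

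- $\mathrm{CNETS}(\sigma)$ consists of the languages recognized by sequences of nets of polynomial weight in polynomial time.
- $\mathrm{CNETS}(\sigma,\mathrm{symm},\mathrm{fast})$ consists of the languages recognized by sequences of Hopfield nets of polynomial weight in time 5.

The classes P/poly and PSPACE/poly are given by polynomial time and polynomial space Turing machines with polynomially long advice (Karp and Lipton 1982).

The right-hand side of (1) is $O(B)$-Lipschitz in the maximum norm. By Gronwall's inequality, an error of size $\eta$ in the equation or in the state therefore changes the solution on $[0,T]$, $T\ge1$, by at most
$$\eta\, e^{O(BT)}. \tag{2}$$
This gives the standard upper bound (cf. Ko 1983).

**Lemma 2.1** *For every spline sigmoid $\sigma$, $\mathrm{CNETS}(\sigma)\subseteq\mathrm{PSPACE/poly}$.*

*Proof.* Let the advice describe the net, with its parameters rounded to $k$ fractional bits. Run Euler's method with step $2^{-k}$, rounding the states to $2k$ bits. The resulting polygon satisfies (1) up to an error $O(B^22^{-k})$. By (2), some $k=O(BT)$ determines the output at time $T$ to within $1/10$. Only the current state and a step counter have to be stored. □

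## 3 Simulating Turing Machines with Cascades of Integrators

A *cascade* has gates $0,\dots,g$, where $g\ge2$, and integer coefficients $a_{ij}$ for $2\le i\le g$, $0\le j<i$. It has $n$ distinct *input gates* $j(1),\dots,j(n)\in\{2,\dots,g-1\}$. Its *weight* is $A=g+\sum|a_{ij}|$.

Given an input $x$, put $\kappa_{j(l)}=1-x_l$, and $\kappa_j=1$ for the other gates. The *controls* $c_j$ and *integrals* $X_j$ are the following functions of $\tau\in[0,3]$:
$$c_0=\tau,\qquad c_1=\tau-1,\qquad c_i=\sum_{j<i}a_{ij}X_j\quad(i\ge2),\qquad X_j(\tau)=\kappa_j\int_0^\tau H(c_j).$$
The cascade has *resolution* $\gamma$, where $1/\gamma$ is an integer, if on every input all zeros of $c_0,\dots,c_{g-1}$ lie in $\gamma\mathbb Z$.

**Theorem 3.1** *Let $L\in\mathrm{PSPACE/poly}$. For each $n$ there is a cascade of weight $n^{O(1)}$ and resolution $\gamma\ge2^{-n^{O(1)}}$ such that, for all $x\in\{0,1\}^n$:*

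- *if $x\notin L$, then $c_g=0$ on $[0,3]$;*
- *if $x\in L$, then $c_g\ge\gamma$ on $[5/2,3]$.*

*Proof.* The reduction of Stockmeyer and Meyer (1973), with the advice substituted, gives a quantified Boolean formula
$$\forall v_1\exists v_2\cdots\forall v_{d-1}\exists v_d\ \psi_d(x,v_1,\dots,v_d)$$
of polynomial size that is true exactly when $x\in L$. Define
$$\psi_{k-1}=\neg\,(\psi_k|_{v_k=0}\vee\psi_k|_{v_k=1}).$$
Since $\forall v\exists v'$ is equivalent to $\neg\exists v\neg\exists v'$, we have $\psi_0=[x\in L]$. Put $\ell=3d$, $\delta=2^{-\ell}$ and $\gamma=\delta/4$. We use the interval $[0,2]$ to prepare constants, and $[2,3]$ to evaluate the formula.

**Constants.** The control $2X_1-X_0$ equals $-\tau$ on $[0,1]$ and $\tau-2$ afterwards. A gate with this control therefore has integral $Y=(\tau-2)_+$.

Let $R_k=(\tau-2+2^{-k})_+$, so that $R_0=X_1$. The control $R_k+2X_1-X_0$ is negative on $(0,2-2^{-k-1})$ and positive to the right of that interval. Its gate has integral $R_{k+1}$. We construct $R_0,\dots,R_{\ell+2}$ in this way. All zeros of these controls lie in $\gamma\mathbb Z$.

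The function $E_k=R_k-Y$ is nonnegative and equals $2^{-k}$ on $[2,3]$. The function $\Delta=X_0-2X_1+Y$ is positive on $(0,2)$ and zero on $[2,3]$.

Call an integer combination of gate integrals a *signal* if it vanishes on $[0,2]$, and regard it as a function of $s=\tau-2\in[0,1]$. For instance, $Y$ is the signal $s$. We shall use the following rule.

> Let $u$ be a signal, and let $\theta=0$ or $\theta=2^{-k}$ with $0\le k\le\ell+2$. If all zeros of $u-\theta$ in $[0,1]$ lie in $\gamma\mathbb Z$, then one more gate produces the signal $\int_0^sH(u-\theta)$.

Indeed, give the new gate the control $u-\Delta$ or $u-E_k-\Delta$, respectively. This is negative on $(0,2)$ and equals $u-\theta$ on $[2,3]$, so the resolution is preserved.

**Clocks.** Let $s_k$ be the $k$th binary digit of $s$. Put $\chi_0=1$, $\chi_k=(-1)^{s_k}$, and
$$\Lambda_k(s)=\operatorname{dist}(s,2^{-k}\mathbb Z),\qquad V_k=\chi_k\Lambda_k .$$
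Both functions are continuous and vanish at 0. Apart from finitely many points, $\Lambda_k'=\chi_{k+1}$ and $V_k'=\chi_k\chi_{k+1}$. Also, $s_{k+1}\ne s_{k+2}$ exactly when $|V_k|>2^{-k-2}$. Hence
$$
\begin{aligned}
V_0'&=1-2H(s-\tfrac12),\\
V_{k+1}'&=1-2H(V_k-2^{-k-2})-2H(-V_k-2^{-k-2}),\\
\Lambda_k'&=2H(V_{k+1})-1 .
\end{aligned}
$$
By the rule, $O(\ell)$ gates produce the signals $V_0,\dots,V_{\ell+1}$ and $\Lambda_0,\dots,\Lambda_\ell$. (Doubling a frequency by folding is familiar from static rectifier networks; see Telgarsky 2016.)

**Logic.** Call the intervals $(k\delta,(k+1)\delta)$ in $[0,1]$ *slots*, and write $\Lambda=\Lambda_\ell$, $V=V_{\ell+1}$. Then $|V|\le\Lambda$ and $\operatorname{sign}V=\Lambda'$. A *pattern* is a $\{0,1\}$-valued function $F$ that is constant on each slot. It is *available* once both $F\Lambda$ and $\int_0^sF$ have been constructed as signals.

Our only operation on patterns is a *zero test*. Let $u$ be a signal such that on each slot either $u=0$ or $u\ge\Lambda$. Let $Z$ be the pattern that marks the slots of the first kind. Then
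$$Z=H(\Lambda-2u),\qquad Z\Lambda'=H(V-2u)-H(-V-2u).$$
The three arguments of $H$ vanish only at endpoints and midpoints of slots. Since $\Lambda$ vanishes at the endpoints, $\int_0^sZ\Lambda'=Z\Lambda$. Thus three gates make $Z$ available. We apply the test in three ways:

1. If $F$ and $F^*$ are available, testing $F\Lambda+F^*\Lambda$ gives their NOR.
2. For $1\le k\le\ell$, testing $\Lambda_k-V_k=2s_k\Lambda_k$ gives $1-s_k$.
3. Add a new gate with control $2X_1-X_0$, and declare it the $l$th input gate. Its integral is the signal $(1-x_l)s$, and testing it gives the constant pattern $x_l$.

Consequently any Boolean circuit in the input bits, the digits $s_1,\dots,s_\ell$, and previously available patterns can be evaluated with a proportional number of gates.

**Quantifiers.** This step adapts Lemma 4.7 of Kawamura (2010). Let $\omega_1,\dots,\omega_d$ be the leading octal digits of $s$, and interpret $\omega_k\bmod2$ as the value of $v_k$. We show by downward induction that the patterns
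$$F_k=\psi_k(x,v_1,\dots,v_k)\cdot[\omega_{k+1}=\dots=\omega_d=2]$$
can be made available. The pattern $F_d=\psi_d$ is given by a Boolean circuit. Given $F_k$, construct the signal
$$u=\int_0^sF_k\cdot[\omega_k\in\{0,1\}]\;-\;\int_0^sF_k\cdot[\omega_k\in\{4,5\}].$$

Consider a maximal interval on which $\omega_1,\dots,\omega_{k-1}$ are fixed. On it, $u$ rises by $\delta\,\psi_k|_{v_k=0}$ while $\omega_k=0$, and by $\delta\,\psi_k|_{v_k=1}$ while $\omega_k=1$. It falls by the same amounts while $\omega_k=4$ and $\omega_k=5$. So $u$ is nonnegative and vanishes at both ends of every such interval.

On each slot $u$ is affine, and its endpoint values are nonnegative multiples of $\delta$. The zero test therefore applies. Its result $Z$ equals $\psi_{k-1}$ wherever $\omega_k=2$, and hence
$$F_{k-1}=Z\cdot[\omega_k=\dots=\omega_d=2].$$

Finally, let $c_g$ be the signal $\int_0^sF_0$. The pattern $F_0$ equals $[x\in L]$ on one slot, which lies in $[0,1/2]$, and is zero elsewhere. Thus $c_g$ behaves as claimed. We have used polynomially many gates, each with a bounded sum of absolute coefficients. □

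The comparators of a cascade are discontinuous, but the next lemma shows that they need only be implemented approximately.

**Lemma 3.2** *Consider a cascade of weight $A$ and resolution $\gamma$ on a fixed input, and let $\rho>0$. Suppose that functions $\hat c_j$ and $z_{ij}$ on $[0,3]$ satisfy $z_{ij}(0)=0$ and*
$$|\hat c_j-c_j|\le\rho\quad(j=0,1),\qquad \hat c_i=\sum_{j<i}a_{ij}z_{ij}\quad(i\ge2),\qquad |z_{ij}'-\kappa_j\operatorname{sat}(\lambda_{ij}\hat c_j)|\le\rho,$$
*where $\lambda_{ij}\ge1/\rho$. Then $|\hat c_g-c_g|\le(15A/\gamma)^g\rho$.*

*Proof.* Let $j<g$. On each of the $3/\gamma$ intervals of the grid $\gamma\mathbb Z$, the control $c_j$ is affine with an integer slope and with endpoint values in $\gamma\mathbb Z$. If the slope is zero, then $|c_j|\ge\gamma$ there. In either case the part of the interval where $|c_j|\le\eta$ has length at most $2\eta$. So the set $\{|c_j|\le\eta\}$ has measure at most $6\eta/\gamma$.

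Now suppose that $|\hat c_j-c_j|\le\eta$ for all $j<i$, where $\eta\ge\rho$. Then $\operatorname{sat}(\lambda_{ij}\hat c_j)=H(c_j)$ wherever $|c_j|>\eta+\rho$. It follows that
$$|z_{ij}-X_j|\le12\eta/\gamma+3\rho\le15\eta/\gamma,$$
and so $|\hat c_i-c_i|\le(15A/\gamma)\eta$. Induction on $i$ completes the proof. □

## 4 Simulating Cascades with Symmetric Nets

We now have to realize a cascade with leaky units and symmetric connections of small integer weight. Three ideas are combined.

- A path of units attenuates its input, and so supplies very small constants. If all other connections to the path are inhibitory, they cannot disturb these constants quickly, because no state falls faster than $e^{-t}$.
- For a small constant $\mu$, the difference $\operatorname{sat}(C)-\operatorname{sat}(C-\mu)$ is nearly $\mu H(C)$ when $C\le1$. A pair of units thus acts as a comparator followed by an integrator.
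- In a sufficiently short time window, leakage and backward influence are negligible.

**Theorem 4.1** $\mathrm{CNETS}(\operatorname{sat},\mathrm{symm},\mathrm{fast})=\mathrm{CNETS}(\operatorname{sat})=\mathrm{PSPACE/poly}$. *Moreover, the Hopfield nets can be chosen to have integer weights and thresholds, and to halt by time 2.*

*Proof.* By Lemma 2.1, it is enough to construct the nets for a given $L\in\mathrm{PSPACE/poly}$. Take the cascade of Theorem 3.1. Choose an even integer $m=n^{O(1)}$, larger than a suitable absolute constant, such that
$$m\ge100A,\qquad 2^m\ge(15A/\gamma)^g. \tag{3}$$
Put $G=m^4$ and $M=(3g+1)m$. In this proof $O^*(\cdot)$ hides a factor bounded by a fixed polynomial in $m$.

**The net.** We denote a unit and its state by the same symbol. The units are:

- a path $b_1,\dots,b_M$;
- a pair $u_{ij}^+,u_{ij}^-$ for each $2\le i\le g$ and $0\le j<i$;
- input units $q_1,\dots,q_n$;
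- a relay $r$, the output unit $o$, and two stop units $I$ and $J$.

There are at most $m^2$ units, and all except the input units start at 0. Define the affine forms
$$C_0=2b_1-1,\qquad C_1=C_0-b_m,\qquad C_i=\sum_{j<i}a_{ij}(u_{ij}^+-u_{ij}^-)\quad(i\ge2),$$
$$S_j=\sum_{i}(u_{ij}^++u_{ij}^-)\quad(j<g),\qquad S_g=r .$$
Call $b_2,\dots,b_M$, the pair units, $r$ and $I$ the *work units*, and let $\Sigma$ be the sum of their states. The net is given by
$$
\begin{aligned}
Q={}&b_1+\sum_{k<M}b_kb_{k+1}+\sum_{j=0}^gC_jS_j-\sum_{i,j}b_{3mi}\,u_{ij}^- +r(o-b_M)+\tfrac G2o^2\\
&+\sum_l\Big(\tfrac{G^2}2q_l^2-Gq_lS_{j(l)}\Big)+I\,(4C_0-11b_m-Gr)\\
&+J\Big(G^2(4b_1-3)-G\Sigma-o-\sum_lq_l\Big).
\end{aligned}
$$
It is symmetric, its parameters are integers, and its weight is polynomial in $m$. Differentiating $Q$ gives
$$
\begin{aligned}
\xi(u_{ij}^+)&=C_j+a_{ij}S_i-GJ-Gq_l,\\
\xi(u_{ij}^-)&=C_j-b_{3mi}-a_{ij}S_i-GJ-Gq_l,\\
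\xi(r)&=C_g-b_M+o-GI-GJ,\\
\xi(o)&=r+Go-J,\\
\xi(I)&=4C_0-11b_m-Gr-GJ,\\
\xi(q_l)&=G^2q_l-GS_{j(l)}-J .
\end{aligned}
$$
In the first two lines, the term $-Gq_l$ is present only if $j=j(l)$. For $k\ge2$, the excitation of $b_k$ is $b_{k-1}+b_{k+1}$ minus a nonnegative combination of pair units, $r$, $I$ and $J$. Here $b_{M+1}=0$. In the excitation of any work unit, the terms without a factor $G$ add up to at most $m^2$.

**Step 1: the overall schedule.** All connections of $b_1$ are positive, so $\xi(b_1)\ge1$ and $b_1=1-e^{-t}$.

It follows that $J=0$ for $t\le\ln4$. For $t\ge\ln5$ we have $\xi(J)\ge G^2/5-Gm^2\ge1$. Hence, for $t\ge2$, we have $J\ge1-5e^{-2}>1/4$, and every work unit has negative excitation.

If $x_l=0$, then $\dot q_l\le G^2q_l$ forces $q_l=0$ for all time. If $x_l=1$, then $q_l$ has activation 1 for all time, because $q_l\ge1/4$ implies $\xi(q_l)\ge1$.

Put $t_0=\ln2$. For $t\le t_0$ we have $C_0,C_1\le0$. If the pair units, $r$, $o$ and $I$ are all 0 at such a time, then none of them has positive excitation. By uniqueness they all remain 0 on $[0,t_0]$.

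If $x_l=1$, the bound $q_l\ge1/4$ keeps the units $u^\pm_{i,j(l)}$ at 0 after $t_0$ as well. This implements the factors $\kappa_j$.

**Step 2: the path.** We claim that
$$b_k(t)\le\frac{t^k}{k!}\quad(0\le t\le2),\qquad b_k(t_0)\ge\frac12\,\frac{t_0^k}{k!}. \tag{4}$$

For the upper bound, let $D_k=b_k-t^k/k!$ and $D=\max(0,D_1,\dots,D_M)$. We have $D_1\le0$. For $k\ge2$, the inequalities $\dot b_k\le-b_k+b_{k-1}+b_{k+1}$ and $t^{k+1}/(k+1)!\le t^k/k!$ give $\dot D_k\le-D_k+2D$. Hence $D(t)\le2\int_0^tD$, and $D=0$.

For the lower bound, no inhibition acts on the path before $t_0$. So $(e^tb_k)'\ge e^tb_{k-1}$ there, and $e^tb_1\ge t$. Integrating repeatedly proves (4).

Define
$$\varepsilon=b_m(t_0),\qquad \mu_0=\mu_1=1,\qquad \mu_i=b_{3mi}(t_0)\quad(i\ge2),\qquad \theta=\frac{b_M(t_0)}{\varepsilon\mu_g}.$$
Then $\varepsilon\le1/m!\le(e/m)^m$. The sequence $t_0^k/k!$ is decreasing and submultiplicative, so (4) gives
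$$\mu_i\le16\varepsilon^3\mu_j\le\varepsilon^2\mu_j\qquad(i\ge2,\ j<i). \tag{5}$$
Also by (4), the product $\theta\binom Mm$ lies between $1/2$ and $4$. Since $2^m\le\binom Mm\le(11g)^m$, we obtain from (3) that
$$\theta\le\gamma/10,\qquad 2^m\varepsilon/\theta\le2(22eg/m)^m\le2\cdot0.6^m. \tag{6}$$

The cascade will run in the *window* $t=t_0+\varepsilon\tau$, $0\le\tau\le3$. There $(t/t_0)^{M+1}\le2$. For $k\ge2$, (4) therefore gives $|\dot b_k|\le b_{k-1}+b_k+b_{k+1}=O(M)\,b_k(t_0)$. So throughout the window
$$b_k=b_k(t_0)\,(1+O^*(\varepsilon)). \tag{7}$$

**Step 3: the window.** Introduce the following functions of $\tau$:
$$\hat c_j=\frac{C_j}{\varepsilon\mu_j},\qquad z_{ij}=\frac{u_{ij}^+-u_{ij}^-}{\varepsilon\mu_i}.$$
Then $\hat c_i=\sum_ja_{ij}z_{ij}$ for $i\ge2$. From $C_0=1-e^{-\varepsilon\tau}$ and (7) we get $\hat c_j=c_j+O^*(\varepsilon)$ for $j=0,1$.

We claim that throughout the window
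$$|z_{ij}|\le4,\qquad u_{ij}^\pm\le\varepsilon\mu_j,\qquad r,\,o\le\varepsilon\mu_g. \tag{8}$$
These inequalities are strict at $\tau=0$. Suppose they hold up to some point of the window. Up to that point,
$$C_j=O^*(\varepsilon\mu_j),\qquad S_j=O^*(\varepsilon\mu_j)\qquad(0\le j\le g).$$
So the activations of $u_{ij}^\pm$ are $O^*(\varepsilon\mu_j)$, and those of $r$ and $o$ are $O^*(\varepsilon\mu_g)$. At most $3\varepsilon$ time has elapsed since $t_0$, so the bounds on these states in (8) hold strictly.

If $\kappa_j=0$, then $z_{ij}=0$ by Step 1. Otherwise the terms with $G$ in $\xi(u_{ij}^\pm)$ vanish, and
$$
\begin{aligned}
\frac{dz_{ij}}{d\tau}
&=-\varepsilon z_{ij}+\frac{\operatorname{sat}(C_j+a_{ij}S_i)-\operatorname{sat}(C_j-b_{3mi}-a_{ij}S_i)}{\mu_i}\\
&=\frac{\operatorname{sat}(C_j)-\operatorname{sat}(C_j-\mu_i)}{\mu_i}+O^*(\varepsilon)\\
&=\operatorname{sat}(\lambda_{ij}\hat c_j)+O^*(\varepsilon),\qquad\text{where }\lambda_{ij}=\varepsilon\mu_j/\mu_i .
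\end{aligned}
\tag{9}
$$
The second equality uses (7) and $S_i=O^*(\varepsilon\mu_i)$, and the third uses $C_j\le1$. In particular $|z_{ij}|\le3+O^*(\varepsilon)<4$. By continuity, (8) and (9) hold in the whole window.

By (5) we have $\lambda_{ij}\ge1/\varepsilon$, so Lemma 3.2 applies with some $\rho$ satisfying $\varepsilon\le\rho=O^*(\varepsilon)$. It gives $|\hat c_g-c_g|=O^*(2^m\varepsilon)$. Together with (6) and (7), this yields
$$\left|\frac{C_g-b_M}{\varepsilon\mu_g}-(c_g-\theta)\right|\le\frac\theta2\qquad(0\le\tau\le3). \tag{10}$$

**Step 4: acceptance.** Let $x\in L$. For $\tau\le8/3$ we have $\xi(I)\le\varepsilon(4\tau-11+O^*(\varepsilon))<0$, and so $I=0$. By (6) and (10),
$$\xi(r)\ge\varepsilon\mu_g\gamma/2\qquad(5/2\le\tau\le8/3).$$
Also $\xi(o)\ge r$ in the window. Integrating twice over this interval of length $\varepsilon/6$ shows that, at its end,
$$o\ge\varepsilon^3\mu_g\gamma/200\ge e^{-m^3}.$$
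The last inequality follows from (3), (4) and $M\le m^2$.

Until time $\ln4$ we have $\dot o\ge-o+\operatorname{sat}(Go)$. So $o$ grows exponentially, at rate at least $m^4-1$, until it reaches $1/G$. This happens before time 1. From then until $\ln 4$ its activation is 1, and so $o(\ln4)\ge1-e/4>1/4$. Thereafter $\xi(o)\ge G/4-1\ge1$. Thus $o$ has activation 1 for all $t\ge1$.

**Step 5: rejection.** Let $x\notin L$. We show that $r=o=0$ for all time. Whenever $C_g-b_M-GI\le0$, we have $(r+o)'\le(G+1)(r+o)$, so $r+o$ cannot leave 0. By (10), this covers the window.

After the window the pair units no longer follow the cascade, and we must check that $I$ shields the relay from them. Let $t_1\le2$ be maximal such that $r=o=0$ on $[0,t_1]$. For $t_0\le t\le t_1$, write $s=t-t_0$.

Every pair unit has state at most $s$, and $C_0,C_1\le s$. Hence $\xi(u_{ij}^\pm)\le m^2s$. It follows that $u_{ij}^\pm\le m^2s^2$, and so
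$$C_g\le m^3s^2 .$$

On the other hand, (4) gives $\dot b_m\le10^{-3}$. Thus, for $s\le\ln2$,
$$\xi(I)\ge4(1-e^{-s})-11\varepsilon-0.011\,s .$$
The right-hand side is concave in $s$, and exceeds $s/10$ both at $s=23\varepsilon/8$ and at $s=\ln2$. It therefore exceeds $s/10$ in between. Integration over $[23s/24,s]$ gives $I\ge s^2/600$ for $3\varepsilon\le s\le\ln2$. Since $\dot I\ge-I$, we get
$$I\ge10^{-4}s^2\qquad(3\varepsilon\le s\le t_1-t_0).$$

As $G=m^4$, we conclude that $C_g<GI$ at $t_1$, and hence in a neighborhood of $t_1$. Maximality now forces $t_1=2$. From time 2 on, $\xi(r)<0$ by Step 1, so $r$ and $o$ stay at 0.

In both cases all activations are binary and constant from time 2 on, and that of $o$ equals $[x\in L]$. From time 3 on, the state of $o$ is within $1/3$ of this value. □

The remaining numerical parameters can be traded for additional units.

**Corollary 4.2** *Every language in PSPACE/poly is recognized in time 3 by polynomial size saturated-linear Hopfield nets that halt by time 2 and have weights in $\{-1,0,1\}$, no self-connections, and zero thresholds. Given such a net and its input, with the promise that it halts by time 2, it is PSPACE-complete to determine the final activation of the output unit.*

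*Proof.* First add an initially active unit, joined to each unit $i$ with weight $-h_i$. Give it an even self-weight exceeding $1+\sum|h_i|$. It stays at 1 and replaces the thresholds.

All self-weights are now even and nonnegative. Replace each unit by $P$ copies, where $P$ is larger than every $|w_{ij}|$. Join the copies of $i$ and $j$ by a $|w_{ij}|$-regular bipartite graph whose edges have the sign of $w_{ij}$. Join the copies of $i$ to each other by a $w_{ii}$-regular circulant graph. By uniqueness, every copy follows the trajectory of its original. Take one copy of $o$ as the output.

To have only one input unit per bit, let the copies of $q_l$ start at 0, and join them with weight 1 to a new input unit. If $x_l=0$, all these units stay at 0. If $x_l=1$, the new unit has state at least $1/2$ on $[0,t_0]$, so $q_l(t_0)\ge1/4$. From then on both it and the copies of $q_l$ have activation 1. The proof above needed $q_l\ge1/4$ only for $t\ge t_0$, so it remains valid.

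For $L\in\mathrm{PSPACE}$ the whole construction takes polynomial time, which proves hardness. Membership in PSPACE follows by running the algorithm of Lemma 2.1 up to time 4. □

## 5 Other Activation Functions

If rational weights are allowed, then any corner can play the role that the origin played above. We suppress backward influence by letting the amplitudes decrease geometrically along the cascade. This is a known way of making a symmetric net nearly feedforward (cf. Xie and Seung 2003).

**Theorem 5.1** *If $\sigma$ is a spline sigmoid with a corner, then*
$$\mathrm{CNETS}(\sigma,\mathrm{symm},\mathrm{fast})=\mathrm{CNETS}(\sigma)=\mathrm{PSPACE/poly}.$$
*Rational parameters of polynomial bit length suffice.*

*Proof.* The upper bound is Lemma 2.1. Let $u_0$ be a corner, with left and right slopes $\alpha\ne\beta$. Both are nonnegative. The function $\phi(v)=\sigma(u_0+v)-\sigma(u_0)$ satisfies
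$$\frac{\beta\phi(v)+\alpha\phi(-v)}{\beta^2-\alpha^2}=v_++O(v^2). \tag{11}$$
We run the cascade of Theorem 3.1 in real time, $\tau=t$. Let $\nu=2^{-m}$, where $m$ is a sufficiently large polynomial in $n$. Put
$$\mu_j=\nu^{2j+4}\quad(-1\le j<g),\qquad \mu_g=\nu^3\mu_{g-1}^2 .$$
In this proof $O^*$ hides a polynomial in $A$, with coefficients depending on $\sigma$.

**The net.** There are input units $q_l$, a unit $a$, two units $p^\pm$, and four units $y_{j1},\dots,y_{j4}$ for each $-1\le j<g$. All noninput units start at 0, and the output is $p^+$. Define
$$U=1-a,\qquad E_j=\nu\mu_jU,\qquad Z_j=\frac{\beta(y_{j1}-y_{j2})+\alpha(y_{j3}-y_{j4})}{(\beta^2-\alpha^2)\,\nu\mu_j},$$
$$S_j=y_{j1}+y_{j2}-y_{j3}-y_{j4}\quad(j<g),\qquad S_g=p^+-p^-,$$
$$C_{-1}=\mu_{-1}U,\qquad C_0=\mu_0Z_{-1},\qquad C_1=\mu_1(Z_{-1}-U).$$
For $i\ge2$, let $C_i$ be $\mu_i\sum_ja_{ij}Z_j$, minus $5A\mu_iq_l$ if $i=j(l)$, and minus $\mu_g\gamma U/2$ if $i=g$.

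Suppose $\sigma$ is constant on each side of $[-u^*,u^*]$. Choose rational constants $k_1>0$ and $k_2$ so that, when $a=1-e^{-t}$, the form $K=k_1a-k_2$ is below $-u^*-1$ at $t=5/2$ and above $u^*+1$ at $t=3$. For a sufficiently large $G=n^{O(1)}$, put
$$Q=\sum_{j\le g}C_jS_j+\sum_{j<g}\Big(u_0\sum_ky_{jk}-E_j(y_{j2}-y_{j4})\Big)+K(p^++p^-)+\tfrac G2S_g^2 .$$
Finally, add polynomially large thresholds that hold the activation of $a$ at 1 and those of the $q_l$ at 0. Then $U=e^{-t}$ and $q_l=x_le^{-t}$.

The coefficient of $y_{jk}$ in $C_i$ is $O^*(\mu_i/(\nu\mu_j))=O^*(\nu)$. So the net has polynomial weight, and $|C_g|\le1$ in every state.

**Following the cascade.** Let $z_j=e^tZ_j$. Suppose that $|z_j|\le4$ and $|S_j|\le\mu_j/\nu$ for all $j<g$, up to some time $t\le3$. The excitations of $y_{j1},\dots,y_{j4}$ are
$$u_0+C_j,\qquad u_0+(C_j-E_j),\qquad u_0-C_j,\qquad u_0-(C_j-E_j),$$
plus backward terms of size
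$$\sum_{i>j}O^*\!\left(\frac{\mu_i}{\nu\mu_j}\right)|S_i|=O^*(\nu^2\mu_j).$$
For $i=g$ we used only $|S_g|\le1$. All four excitations are $u_0+O^*(\mu_j)$, whence $S_j=O^*(\mu_j)$. By (11) and $\mu_j\le\nu^2$,
$$\dot z_j=\frac{(C_j)_+-(C_j-E_j)_++O^*(\nu^2\mu_j)}{E_j}=\operatorname{sat}(C_j/E_j)+O^*(\nu).$$
Both assumed bounds therefore hold strictly, and so persist on $[0,3]$.

In particular $z_{-1}=t+O^*(\nu)$. Put $\hat c_0=z_{-1}$, $\hat c_1=z_{-1}-1$, and $\hat c_i=\sum_ja_{ij}z_j$ for $i\ge2$. Since $|\hat c_i|\le4A$, we have
$$\operatorname{sat}(C_j/E_j)=\kappa_j\operatorname{sat}(\hat c_j/\nu)\qquad(0\le j<g).$$
Lemma 3.2, with $z_{ij}=z_j$, gives $|\hat c_g-c_g|\le\gamma/4$ for large enough $m$. Hence on $[5/2,3]$ the form $C_g$ is positive if $x\in L$ and negative otherwise. Its magnitude there is at least $\eta=e^{-3}\mu_g\gamma/4$.

**Reading the answer.** Both $p^+$ and $p^-$ stay at 0 until time $5/2$. Their difference obeys
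$$\dot S_g=-S_g+\sigma(K+v)-\sigma(K-v),\qquad v=GS_g+C_g .$$
By symmetry we may assume $x\in L$. Then $S_g\ge0$ on $[5/2,3]$, since $\sigma$ is nondecreasing.

During this period $K$ crosses an interval on which $\sigma'$ is bounded away from zero. So there are $c>0$ and $[t_1,t_2]\subset(5/2,3)$, depending only on $\sigma$, such that
$$\dot S_g\ge-S_g+c\min(1,GS_g+\eta)\qquad(t_1\le t\le t_2).$$
Let $G$ be a large multiple of $\log(1/\eta)$. Then $S_g$ reaches $1/G$ in the first half of this interval. In the second half it reaches a positive constant that is independent of $G$. From then on, $p^+$ has activation 1 and $p^-$ has activation 0. By time 5 their states are within $e^{-2}$ of these values. □

Without a corner, the power drops sharply.

**Theorem 5.2**

*(a) For the logistic function $\sigma$, $\mathrm{CNETS}(\sigma,\mathrm{symm},\mathrm{fast})=\mathrm{CNETS}(\sigma)=\mathrm{P/poly}$.*

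*(b) If $\sigma$ is a spline sigmoid without a corner, then $\mathrm{P/poly}\subseteq\mathrm{CNETS}(\sigma,\mathrm{symm},\mathrm{fast})$, and every language in $\mathrm{CNETS}(\sigma)$ has Boolean circuits of size $2^{O(\log^3n)}$.*

*Proof.* **The lower bounds.** We use the familiar correspondence between NOR circuits and greedily chosen independent sets (cf. Cook 1985). Take a NOR circuit with nodes $1,\dots,g$ in topological order. Write $i\sim j$ if a wire joins $i$ and $j$. Every neighbor of a true node is false.

Put $D=12g$ and $\zeta=1/(20D^3)$. Choose an integer $G=O(\log D)$ with $\sigma(-G)\le\zeta$ and $\sigma(G)\ge1-\zeta$. Use one unit for each node, and a further unit $a$, with no initially active units. Their excitations are $G$ times the following:
$$
\begin{aligned}
&1+D\sum_{\text{gates }i}y_i&&\text{for }a,\\
&4y_l-2-D^2\sum_{j\sim l}y_j&&\text{for an input }l,\\
&Da-6i+4-D^2\sum_{j\sim i}y_j&&\text{for a gate }i.
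\end{aligned}
$$
This net is symmetric, and $(1-\zeta)(1-e^{-t})\le a\le1-e^{-t}$. For $0\le k\le6g$, define $t_k\le\ln2$ by $1-e^{-t_k}=k/D$.

Suppose that up to some time all false nodes have states at most $2\zeta$, and all true inputs have states at least $1-2\zeta$. Then, up to that time:

- True inputs have excitation at least $G$, and false inputs at most $-G$.
- A true gate $i$ has excitation at least $G$ from $t_{6i-2}$ on, and hence state at least $1/D$ from $t_{6i}$ on.
- A false gate $i$ has excitation at most $-G$. Before $t_{6i-6}$ this is due to its threshold, and afterwards to a true predecessor.

The supposed bounds thus hold with $\zeta$ in place of $2\zeta$, and so persist forever. The output is correct from time 3 on.

For the upper bounds, consider a net of size $p$ and weight $B$, running for time $T$. By (2), it suffices to round its parameters to $k$ bits, and to advance the solution in polynomially many steps, each with error $O(2^{-k})$. Here $k\ge B+T+n$ is a suitable polynomial in $n$.

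**The upper bound in (a).** This is the standard Taylor series method (cf. Bournez *et al.* 2017). We check that it remains polynomial as the dimension grows. With $v_i=\sigma(\xi_i)$, equation (1) becomes
$$\dot y_i=v_i-y_i,\qquad \dot v_i=v_i(1-v_i)\sum_jw_{ij}(v_j-y_j).$$
The exact solution stays in $[0,1]^{2p}$, and its initial value can be approximated in polynomial time.

On the complex polydisc of radius 3, this vector field is bounded by $O(B)$ and is $O(B)$-Lipschitz. So (2) applies to it too. A solution starting within radius 2 is holomorphic and bounded by 3 on a time disc of radius $\Omega(1/B)$. For a step of half this radius, Cauchy's estimate shows that the Taylor polynomial of degree $k$ has error $O(2^{-k})$.

The Taylor coefficients are computed successively by multiplying truncated series. They have polynomial bit length, because $j!$ times the $j$th coefficient is an integer polynomial of degree $O(j)$ in the dyadic data, and Cauchy's estimate bounds its magnitude. We round after each of the $O(BT)$ steps, so the total time is polynomial.

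**The upper bound in (b).** We use Newton's iteration on whole trajectories, as Brent and Kung (1978) did for power series. Since $\sigma$ has no corner, $\sigma'$ is Lipschitz. So the vector field $F$ of (1) has an $O(B^2)$-Lipschitz derivative $F'$.

Divide $[0,T]$ into $O(B^2T)$ steps and rescale each to $[0,1]$. We may then assume that $\|F'\|$, the Lipschitz constant of $F'$, and the norm of $F$ on the unit cube are all at most $1/4$.

Let $y$ be the solution on one step, from a dyadic initial point of the cube. Suppose that $z$ is piecewise polynomial, possibly discontinuous, with $\|z-y\|_\infty\le\eta\le1/4$. The constant $y(0)$ is such a function. Let $z^*$ solve the linear equation
$$\dot z^*=F(z)+F'(z)(z^*-z),\qquad z^*(0)=y(0). \tag{12}$$
Taylor's formula gives $\|z^*-y\|_\infty\le\frac14\|z^*-y\|_\infty+\eta^2/8$, so that $\|z^*-y\|_\infty\le\eta^2/6$. If we replace $z$ by a piecewise polynomial within $2^{-k-1}$ of $z^*$, its error becomes at most $\max(\eta^2,2^{-k})$. Thus $O(\log k)$ rounds suffice.

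It remains to carry out a round. Suppose $z$ has $P$ pieces, of degree at most $d\ge1$, with rational coefficients and breakpoints of at most $S$ bits. On a piece, each excitation $\xi_i(z)$ is either constant or meets each knot of $\sigma$ at most $d$ times.

Take a sufficiently large $k'=O(k+\log(pdP))$. By univariate root isolation, which takes polynomial time, enclose these meeting times in dyadic intervals of length $2^{-k'}$. On those intervals replace the right-hand side of (12) by zero. There are now $P^*=O(pdP)$ intervals in all, and on each of them the equation has polynomial coefficients of degree $O(d)$.

Treat the intervals in order. On each, perform $k'$ exact Picard iterations, and round the final value to $k'$ bits. The coefficients of (12) are uniformly bounded, and the iteration contracts by a factor $1/4$. The total error is therefore $O(P^*2^{-k'})\le2^{-k-1}$.

The new degree is $d^*=O(dk')$. Each Picard iteration adds at most $(S+k')(pd^*)^{O(1)}$ bits to the coefficients, written over a common denominator. So the new bit length is also at most $(S+k')(pd^*)^{O(1)}$. By induction over the $O(\log k)$ rounds,
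$$k'=O(k),\qquad \log d=O(\log^2k),\qquad \log P,\ \log S=O(\log^3k).$$
The simulation therefore takes time $2^{O(\log^3n)}$ with polynomial advice, which gives the circuit bound. □

## 6 Conclusion and Open Problems

With polynomial bounds on size, weights and time, continuous-time nets compute PSPACE/poly when their activation is a spline sigmoid with a corner, and P/poly when it is logistic. In both cases symmetric nets attain the full power in constant time. For saturated-linear units, weights from $\{-1,0,1\}$ suffice, although discrete Hopfield nets with these weights are confined to P/poly. Unless all of PSPACE has quasipolynomial size circuits, a spline sigmoid yields PSPACE/poly if and only if it has a corner.

These are statements about exact differential equations, not proposals for hardware. By (2), the output of our nets at a fixed reading time tolerates perturbations of size $2^{-n^{O(1)}}$. If a net's answer survived all perturbations of (1) of some inverse polynomial size, then Euler's method would find that answer in polynomially many steps. What the results show is that, in the presence of a corner, bounds on time, size, weights and trajectory length do not prevent a net from exploiting high precision, even when its description contains no small numbers.

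Several questions remain. The first is to close the gap in Theorem 5.2(b). The second is whether Corollary 4.2 has an analogue, with polynomial running time, for planar graphs of bounded degree. Finally, all our upper bounds assume polynomial running time, and we have not determined the power of polynomial size nets that may run arbitrarily long.
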